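\documentclass[aps,amsmath,amssymb,nofootinbib]{revtex4}

\usepackage{latexsym}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Circular Warehouse with Four Unequal Bins -- An exponential lower bound on the blockage formula.}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Skufca found the fraction of time that $k$ workers are blocked when they circulate without passing among $n$ bins that all have the same pick probability. His answer is a rational function of degree at most $k-1$. We show that no comparable formula exists once four suitably placed bins have probabilities of their own. For $n\ge7$, $2\le k\le n-3$, and all but finitely many values of the common probability of the other bins, the reduced denominator has degree at least $\binom{n-4}{k-2}$ in one of the four. The degree never exceeds $2\binom{n-2}{k-1}+1$, so the bound is sharp up to a constant factor at any fixed density of workers. There are also rational probabilities of $O(n^2)$ bits for which the exact answer has at least $\binom{n-4}{k-2}$ bits. In contrast, a short formula does exist when, of every two neighboring bins, at least one is always picked. The proof perturbs that solvable case and uses the Bethe ansatz over a field of Puiseux series to exhibit distinct poles.
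\end{abstract}

\maketitle

\section{Introduction}

In a real warehouse some parts are ordered far more often than others, just as some dishes in a buffet line are more popular and some stretches of a road are slower. Exact models of single-file motion usually leave such differences out. Skufca \cite{Skufca} considered $k$ workers who travel without passing around a loop of $n$ bins, picking from each bin with probability $s$. He showed that a worker is blocked in a fraction
\be\label{eskufca}
B=\frac{\sum_{b=0}^{k-2}\binom{k-1}{b}\binom{n-b-2}{k-b-2}r^{b+1}}{\sum_{b=0}^{k-1}\binom{k}{b}\binom{n-b-1}{k-b-1}r^{b}},\qquad r=\frac{1-s}{s},
\ee
of the time steps. The chain has exponentially many states, yet this function has degree at most $k-1$. The derivation uses a moving reference frame, which is available only when the bins are alike. We ask whether a better method could remove that assumption and still produce a short formula.

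{\bf Problem Statement.} Let bin $j$ have pick probability $s_j\in(0,1]$, and put $q_j=1-s_j$. We call $(s_1,\dots,s_n)$ the {\it profile}. A bin is {\it sure} if $s_j=1$ and {\it uncertain} otherwise, and we assume that some bin is uncertain. In a time step, every worker moves forward and makes an independent trial at each bin he enters. He stops when
\begin{enumerate}
\item a trial succeeds, or
\item a trial fails and the next bin is held by a worker who has stopped. He is then {\it blocked}.
\end{enumerate}
The long-run fraction $B$ of steps in which a worker is blocked is a rational function of the profile. Our goal is to {\it determine the degree of this function after all common factors have been cancelled.}

\begin{theorem}\label{tlower}
Let $n\ge7$, $2\le k\le n-3$, and $d=\binom{n-4}{k-2}$. Mark four bins so that exactly one pair of marked bins are neighbors. Let $t$ be the probability of a marked bin outside that pair, and give all unmarked bins a common probability $s$.

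(a) For $s=1$, and for all but finitely many $s\in(0,1)$, the reduced denominator of $B$, as a function of the four marked probabilities, has degree at least $d$ in $t$. Hence any formula for $B$ built from constants and variables with $+,-,\times,\div$ contains $t$ at least $d$ times.

(b) The five probabilities can be chosen to be rational numbers in $[1/3,2/3]$ with $O(n^2)$ bits so that the rational number $B$ has denominator at least $2^{nd}$.
\end{theorem}

The next theorem shows that the bound has the right size, and that some hypothesis on the positions of the marked bins is needed when $s=1$. We write $e_j$ for the $j$th elementary symmetric polynomial of the profile.

\begin{theorem}\label{tupper}
Let $1\le k\le n-1$.

(a) As a function of all $n$ probabilities, $B$ has reduced numerator and denominator of degree at most $2\binom{n-2}{k-1}+1$ in each variable.

(b) If no two uncertain bins are neighbors, the stationary probability that the workers occupy the set $y$ is $\prod_{j\in y}s_j/e_k$, and
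\be\label{eshort}
B=1-\frac{e_1\,\hat e_{k-1}}{k\,e_k},
\ee
where $\hat e_{k-1}$ is computed from the profile with one sure bin deleted.
\end{theorem}

The two degree bounds are within a constant factor when $k/n$ stays away from $0$ and $1$. For $n=2k$, the degree is $\Theta(2^n/\sqrt n)$. For ten workers and a hundred bins, \eqref{eskufca} has degree at most $9$, while $d>10^{11}$. The theorems also give a dichotomy.

\begin{corollary}\label{cdich}
Let $n\ge7$ and $2\le k\le n-3$. Let the bins of a set $S$, with $|S|\ge6$, have variable probabilities, and let the other bins be sure. If $S$ contains no two neighbors, $B$ has degree at most $2$ in each variable. Otherwise it has degree at least $\binom{n-4}{k-2}$ in some variable.
\end{corollary}

{\bf Earlier work.} Analytic extensions of \cite{Skufca} have varied the walking speed and the number of picks at a bin \cite{GMS,HJP}. The work closest to our question concerns the totally asymmetric exclusion process with a slow bond \cite{JL}. Costin, Lebowitz, Speer and Troiani \cite{CLST} remark that the degree of its current on a half-filled ring grows exponentially, and they compute the degrees $1,2,5,14,42$ for the five smallest rings. We are not aware of an earlier proof of such growth, for that process or for the warehouse.

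Our solvable reference chain is a circular version of the geometric dynamics of Warren and Windridge \cite{WW}, which Assiotis \cite{Assiotis} has studied in inhomogeneous space. Related inhomogeneous chains on a ring are solved in \cite{CMRV}. Its eigenvectors are the Bethe vectors of a five-vertex model, that is, factorial Grothendieck polynomials \cite{MS,GK}. We claim no novelty for these vectors, or for the standard idea of counting them by varying a twist, but we prove what we need. Theorem \ref{tlower}(b) uses the determinant method of Bombieri and Pila \cite{BP}.

In \S\ref{sstates} we find the transition probabilities and the upper bound. In \S\ref{scautious} we solve the reference chain. In \S\ref{sneighbors} we perturb it and give a criterion for a pole, and in \S\ref{spoles} we count points that meet the criterion. In \S\ref{slength} we return to the problem statement.

\section{States and Transition Probabilities}\label{sstates}

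We unroll the loop, so that bins are indexed by the integers and $s_{j+n}=s_j$. A {\it placement} is an integer vector $y$ with $y_1<\dots<y_k<y_1+n$, extended by $y_{i+k}=y_i+n$. The placements $y$ and $\sigma y=(y_2,\dots,y_{k+1})$ occupy the same bins. A {\it configuration} is an orbit of $\sigma$, and we represent it by its unique placement inside $\{1,\dots,n\}$. Worker $i$ is a {\it front} if $y_{i+1}>y_i+1$, and a {\it rear} if $y_{i-1}<y_i-1$. We abbreviate $s_y=\prod_i s_{y_i}$.

A step from $y$ ends at the coordinatewise largest placement in which no worker is beyond his first success. This is $y'$ exactly when $y'\ge y+\one$, each worker $i$ fails at all bins strictly between $y_i$ and $y_i'$, and each front of $y'$ succeeds. Indeed, a front who failed could advance, while any placement larger than $y'$ advances some front. Therefore
\be\label{eP}
P(y,y')=Q(y,y')\,\omega(y'),\qquad Q(y,y')=\prod_i\prod_{y_i<j<y_i'}q_j,\qquad \omega(y')=\prod_{\text{fronts }i}s_{y_i'},
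\ee
with $Q(y,y')=0$ unless $y'\ge y+\one$. Summing over the orbit of $y'$ gives finite matrices on configurations, which we denote by the same letters. These sums are geometric series with ratio $q_1\cdots q_n$.

The chain on configurations is irreducible. With positive probability all workers advance one bin, so any configuration can be rotated at will. A front who is just behind an uncertain bin can also gain one bin on the others, and these moves connect all configurations. Let $\pi$ be the stationary density.

{\bf Two expressions for $B$.} The event that a step ends at $y$ does not involve the last trial of a worker who is not a front. Hence
\be\label{eB1}
kB=\sum_y\pi(y)\sum_{i\text{ not a front}}q_{y_i}.
\ee
Let $J$ be the long-run rate of increase of $\sum_iy_i/n$, which is the total number of laps per step. A worker tries each bin once per lap, so he averages $e_1$ picks per lap. Counting picks gives
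\be\label{eB2}
k(1-B)=e_1J.
\ee

{\bf Restriction principle.} By \eqref{eP}, \eqref{eB1} and Cramer's rule, $B$ is a ratio of polynomials over $\mathbb Q$ whose denominator vanishes at no admissible profile. In any of the families of profiles that we consider, the reduced denominator divides the restriction of this one, so it does not vanish at admissible profiles either. We may therefore set some variables equal to $1$ in the reduced fraction. Doing so cannot raise the degree of the reduced denominator in another variable.

\medskip
\noindent{\bf Proof of Theorem \ref{tupper}(a).} Let $\mu$ be any row vector on configurations, and let $\chi=\mu Q$. For a set $S$ of rears of a placement $z$, with indicator vector $\one_S$,
\[
\chi(z-\one_S)\prod_{i\in S}q_{z_i-1}=\sum_{y:\ y+\one\le z-\one_S}\mu(y)Q(y,z),
\]
where $y$ runs over placements. Inclusion and exclusion over $S$ leaves only those $y\le z-\one$ with $y_i=z_i-1$ at every rear of $z$, and this forces $y=z-\one$. Thus $\chi$ determines $\mu$, the matrix $Q$ is invertible, and $\mu=\mu P$ is equivalent to
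\be\label{esparse}
\omega(z-\one)\chi(z-\one)=\sum_{S}\chi(z-\one_S)\prod_{i\in S}(-q_{z_i-1})\qquad\text{for all }z.
\ee
This system has a one-dimensional solution space. The variable $s_j$ occurs in it linearly, and only in the equations for which $z$ has a front or a rear at bin $j+1$. There are at most $2\binom{n-2}{k-1}$ such equations, so cofactors give a nonzero polynomial solution $\chi$ of at most that degree in $s_j$. Substituting $\pi=\omega\chi/\sum\omega\chi$ into \eqref{eB1} adds at most one to the degree. $\Box$

\section{Stationary Distribution and Eigenvectors for Cautious Workers}\label{scautious}

Call a worker {\it cautious} if he never goes beyond the bin at which the worker ahead {\it began} the step. Given $y$, cautious workers move independently, with transition probabilities
\[
T(y,y')=Q(y,y')\prod_{i:\ y_i'\ne y_{i+1}}s_{y_i'},\qquad y_i<y_i'\le y_{i+1}.
\]
This chain is irreducible, by the same moves as before.

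The product $s_yT(y,y')$ is $Q(y,y')$ times one factor $s_j$ for each bin occupied in $y$ or in $y'$. That description is unchanged when we reflect the warehouse and reverse time. If a star denotes the reflection $j\mapsto n+1-j$, then
\be\label{ecostate}
s_yT(y,y')=s_{y'}T^*(y'^*,y^*).
\ee
This is the analogue of Skufca's co-state relation. Summing over $y$ shows that $\nu(y)=s_y/e_k$ is stationary for $T$.

\medskip
\noindent{\bf Proof of Theorem \ref{tupper}(b).} Run both rules with the same trials. The outcomes differ only if some front $i$ of the cautious outcome failed his last trial. He then stands at $y_{i+1}$, and worker $i+1$ has passed $y_{i+1}+1$. So {\it the rules can differ only if the neighboring bins $y_{i+1}$ and $y_{i+1}+1$ are both uncertain.} Under the hypothesis, $P=T$ and $\pi=\nu$. Every lap includes exactly one step that ends at a given sure bin, so $J$ is the probability $\hat e_{k-1}/e_k$ that this bin is occupied. Now apply \eqref{eB2}. $\Box$

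\medskip
\noindent{\bf Example.} Let $k=2$, with a single uncertain bin $j$ of probability $t$. Then \eqref{eshort} gives $B=t(1-t)/(2e_2)$. Directly, a blockage requires workers at $j-1$ and $j$, which has probability $t/e_2$, followed by a failure at $j$.

\subsection{Eigenvectors.}

The entries of $T$ are polynomials, so we may take the $s_j$ to be nonzero complex numbers. We always assume that one of them equals $1$. Define functions of a variable $v$, for all integers $j$, by
\[
\Phi_0=1,\qquad \Phi_j=(1-s_jv)\Phi_{j-1},\qquad \Phi=\Phi_n,\qquad F_C=v^k-C\Phi .
\]
A {\it solution} is a number $C$ together with a factorization $F_C=A\tilde A$, where $A=\prod_{l=1}^k(v-v_l)$. Its {\it twist} and its {\it eigenvalue} are
\[
\theta=\tilde A(0),\qquad \Lambda=1/A(1).
\]
Note that $C=-\theta A(0)$, and that $A(1)\neq0$ because $F_C(1)=1$. The {\it trivial} solution has $C=0$, $A=v^k$ and $\theta=\Lambda=1$. Every $\Phi_j$ is invertible modulo $A$, and so is $v$ if the solution is nontrivial.

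Let $[f_1,\dots,f_k]$ be the determinant whose $i$th row lists the coefficients of $1,v,\dots,v^{k-1}$ in $f_i$ modulo $A$. When the $v_l$ are distinct, it is $\det(f_i(v_l))$ divided by the Vandermonde determinant. Multiplying every entry by $f$ multiplies the bracket by $\prod_lf(v_l)$. We set
\[
\psi(y)=\big[v^{i-1}/\Phi_{y_i}\big]_{i=1}^k,\qquad \phi(y)=s_y\big[v^{k-i}\Phi_{y_i-1}\big]_{i=1}^k .
\]
All our sums of brackets will come from one identity in the exterior algebra of $\mathbb C[v]$.

\begin{lemma}\label{lsum}
Let $1\le z_1<\dots<z_m\le L$. Summing over $u_1<\dots<u_m\le L$ with $u_i\ge z_i$ for all $i$,
\[
\sum_{u\ge z}s_u\bigwedge_{i=1}^m v^{m-i+1}\Phi_{u_i-1}=\Big(\bigwedge_{i=1}^{m-1}v^{m-i}\Phi_{z_i-1}\Big)\wedge(\Phi_{z_m-1}-\Phi_L).
\]
For $z=(1,\dots,m)$, the right side is $v^{m-1}\wedge\dots\wedge v\wedge(1-\Phi_L)$.
\end{lemma}

\noindent{\bf Proof of lemma.} We have $s_jv\Phi_{j-1}=\Phi_{j-1}-\Phi_j$. Summing over $z_1\le u_1<u_2$ turns the first factor into $v^{m-1}(\Phi_{z_1-1}-\Phi_{u_2-1})$. The subtracted term equals the second factor, so it can be dropped. Repeat with $u_2,\dots,u_{m-1}$, and finally sum over $z_m\le u_m\le L$. For the last statement, $v^{m-i}\Phi_{i-1}$ has degree at most $m-1$ and lowest term $v^{m-i}$. $\Box$

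\begin{lemma}\label{lbethe}
For every solution, $\psi\ne0$, $\psi(\sigma y)=\theta\psi(y)$ and $T\psi=\Lambda\psi$. If the solution is nontrivial and $\theta=1$, then also $\phi\neq0$, $\phi T=\Lambda\phi$, and the sums of $\phi(y)$ and of $s_y\psi(y)$ over configurations vanish.
\end{lemma}

\noindent{\bf Proof of lemma.} The trivial solution gives $\psi\equiv1$, so let $C\neq0$. At $y=(1,\dots,k)$, multiplying all entries by $\Phi_k$ gives a triangular determinant with unit diagonal. Hence $\psi\neq0$. Put $g_i=v^{i-1}/\Phi_{y_i}$, so that $g_{k+1}\equiv Cg_1$ modulo $A$. Then
\[
\psi(\sigma y)\prod_lv_l=[g_2,\dots,g_k,Cg_1]=(-1)^{k-1}C\psi(y)=\theta\,\psi(y)\prod_lv_l .
\]
Next, the identity $(1-v)s_j/\Phi_j=1/\Phi_{j-1}-q_j/\Phi_j$ makes the expectation over the move of worker $i$ telescope:
\be\label{erow}
(1-v)\,\mathbb E\big[v^{i-1}/\Phi_{y_i'}\big]=g_i-\kappa_ig_{i+1},\qquad \kappa_i=\prod_{y_i<j\le y_{i+1}}q_j .
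\ee
The workers move independently, so $A(1)\,T\psi=(1-C\prod_i\kappa_i)\psi$. The product of the $\kappa_i$ is zero because some bin is sure.

Now let $\theta=1$. The reflected warehouse has the same $\Phi$, and its vector $\psi^*(y^*)$ is a fixed nonzero multiple of $\phi(y)/s_y$. So $\phi\ne0$, and \eqref{ecostate} gives $\phi T=\Lambda\phi$. By Lemma \ref{lsum}, $\sum\phi$ is a multiple of $[v^{k-1},\dots,v,1-\Phi]$. This bracket vanishes, since $1-\Phi\equiv1-v^k/C$ has constant coefficient $1+A(0)/C=0$ modulo $A$. Reflection gives $\sum s_y\psi(y)=0$. $\Box$

\medskip
If $A$ and $\tilde A$ are coprime, the implicit function theorem shows that the nearby solutions are parametrized analytically by $C$. We call the solution {\it regular} if, in addition, $d\theta/dC\ne0$. The nearby solutions are then parametrized by $\theta$.

{\bf A lap counter.} At the trivial solution, comparing coefficients of $v^k$ gives $d\theta/dC=(-1)^{k-1}e_k$. So it is regular when $e_k\ne0$. Let $H=d\psi/d\theta$ and $J_0=d\Lambda/d\theta$ at that solution. Differentiating Lemma \ref{lbethe} gives
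\be\label{eH}
H(\sigma y)=H(y)+1,\qquad TH=H+J_0 .
\ee
Modulo $C^2$, the coefficients of $A$ are polynomials in the profile and $A$ divides $v^{2k}$. It follows that $e_kH(y)$ and $e_kJ_0$ are polynomials in the profile.

\subsection{The multiplicity of the eigenvalue one.}

From now on, $N=n-3$.

\begin{lemma}\label{lmult}
Let the profile consist of $N$ ones and three distinct numbers $a,c,t\notin\{0,1\}$. If every solution with $\theta=\Lambda=1$ is regular, then the algebraic multiplicity of the eigenvalue $1$ of $T$ on configurations is at most the number of these solutions.
\end{lemma}

\noindent{\bf Proof of lemma.} We first find a basis of eigenvectors for large $\theta$. As $C\to\infty$, the polynomial $F_C$ has three roots within $O(1/C)$ of $1/a$, $1/c$ and $1/t$. Its other roots are $1-\zeta\delta(1+o(1))$, where $\zeta^N=1$ and $\delta$ is a fixed multiple of $C^{-1/N}$. Choose $k$ of the roots, and let the {\it type} of the choice record which of the first three it contains. Then $\theta=-C/A(0)\sim(\kappa/\delta)^N$, with $\kappa\neq0$ depending only on the type. Solving for $\delta\sim\kappa\theta^{-1/N}$, we obtain $\binom nk$ solutions that are algebraic functions of $\theta$.

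To see that their vectors $\psi$ are independent, put $b_j=\Phi/\Phi_j$ for $1\le j\le n$. These form a basis of the space $\mathcal P$ of polynomials of degree less than $n$, and $vb_j=(b_j-b_{j-1})/s_j$ for $j\ge2$. So $\bigwedge_iv^{i-1}b_{y_i}$ is a nonzero multiple of $\bigwedge_ib_{y_i}$ plus terms of smaller index sum. These elements therefore form a basis of $\bigwedge^k\mathcal P$, and it suffices to show that the $\binom nk$ functionals $f_1\wedge\dots\wedge f_k\mapsto\det(f_i(v_l))$ are independent on that space. Evaluate them on all $k$-element subsets of the $n$ polynomials
\[
\theta^{j/N}(1-v)^j(1-av)(1-cv)(1-tv)\quad(0\le j<N),\qquad \frac{\Phi}{1-av},\quad\frac{\Phi}{1-cv},\quad\frac{\Phi}{1-tv}.
\]
As $\theta\to\infty$, the $j$th of the first $N$ tends to $(\kappa\zeta)^j(1-a)(1-c)(1-t)$ at the root labeled $\zeta$, and to zero at the other three roots. Each of the last three has a nonzero limit at its own root and tends to zero at all others. The limiting matrix is thus block diagonal by type. Each block is a nonzero multiple of an exterior power of the invertible matrix $((\kappa\zeta)^j)$, which proves independence.

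Now continue these solutions along a path to $\theta=1$. Except at its end, let the path avoid $0$ and the finitely many points where one of the functions is singular or the vectors become dependent. Along the path the solutions are distinct, and their eigenvalues make up the whole spectrum of $T$ on functions with $f\circ\sigma=\theta f$.

Each of them has a finite limit at $\theta=1$. Indeed, $|C|=|\theta A(0)|$. If $C\to\infty$, the roots of $F_C$ stay bounded, which contradicts this relation. If $C$ has a nonzero finite limit, all roots are bounded. If $C\to0$, then $k$ roots have order $|C|^{1/k}$ and the rest tend to infinity, so the relation forces $A$ to take the small ones. The limits are solutions with $\theta=1$ whose eigenvalues list the spectrum of $T$ with multiplicity. A regular solution occurs at most once among these limits. $\Box$

\section{The Effect of Two Neighboring Bins}\label{sneighbors}

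Take the marked bins of Theorem \ref{tlower}, and for now let $s=1$. Number the bins so that the marked neighbors are $n-1$ and $n$; then bins $1$ and $n-2$ are sure. Write $c=s_{n-1}$, and let $a$ and $t$ be the probabilities of the other two marked bins. When $q_n=0$, we are in the solvable case.

{\bf Outline of the proof of the lower bound.}
\begin{enumerate}
\item The coefficient of $q_n^2$ in $J$ contains a matrix element $R$ of the resolvent of $T$.
\item As a function of complex $t$, $R$ has a pole wherever exactly one further eigenvalue of $T$ equals $1$, provided that two side conditions hold.
\item For very small $a$, this happens at $\binom{n-4}{k-2}$ different very large values of $t$.
\end{enumerate}
We treat the first two items here and the third in \S\ref{spoles}.

{\bf The perturbation.} Put $m=k-2$ and $L=n-3$. By the proof of Theorem \ref{tupper}(b), the true and cautious rules differ only from configurations $y=(u,n-2,n-1)$, where $1\le u_1<\dots<u_m\le L$, and only if the last two workers both fail their first trials. In that event the leader reaches $n+1$, and the follower reaches $n$ instead of $n-1$. No other worker is affected, because bin $n-2$ is sure. Therefore $P=T+\eta V$, where $\eta=(1-c)q_n$ and
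\[
Vf(u,n-2,n-1)=\mathbb E\big[f(u',n,n+1)-f(u',n-1,n+1)\big].
\]
Here $u'$ is the cautious move of the first $m$ workers. The operator $V$ commutes with $\sigma$, and $Vf=0$ at all other configurations.

By \eqref{eH}, $H-\sum_iy_i/n$ is a function on configurations. Hence $J=\pi(PH-H)=J_0+\eta\,\pi VH$. Let $M=I-T+\one\nu$, which is invertible at admissible profiles. Stationarity gives $\pi M=\nu+\eta\,\pi V$, so $\pi=\nu+\eta\,\pi VM^{-1}$ and
\[
J=J_0+\eta\,\nu VH+\eta^2\,\nu VM^{-1}VH+O(\eta^3).
\]
The first two terms have only powers of $e_k$ in their denominators. By \eqref{eB2}, the coefficient of $q_n^2$ in $B$ is
\be\label{ecoef}
-\frac{e_1(1-c)^2}{k}\,R+\frac{\text{polynomial}}{\text{power of }e_k},\qquad R=\frac{\nu V(\operatorname{adj}M)VH}{\det M}.
\ee
In \eqref{ecoef}, and until \S\ref{slength}, everything is evaluated at $q_n=0$. The danger is that a zero of $\det M$ might cancel against the numerator of $R$. The next lemma is our tool for ruling this out.

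\begin{lemma}\label{lform}
Suppose that $e_k\ne0$ and $c\neq1$. If a nontrivial solution has $\theta=\Lambda=1$ and
\be\label{eside}
A'(1)\ne k,\qquad A(1/c)\ne c^{-k},
\ee
then $\nu V\psi\ne0$ and $\phi VH\ne0$.
\end{lemma}

\noindent{\bf Proof of lemma.} We show that both numbers are nonzero multiples of
\[
D=[v^{m-1},\dots,v,1,\ v\Phi_L,\ \Phi_L].
\]
(When $m=0$, only the last two entries are present and the sums below have one term.)

First compute $V\psi(u,n-2,n-1)$ for an arbitrary solution. Apply \eqref{erow} to the first $m$ entries. Since $\kappa_m=0$, row operations turn them into $g_i/(1-v)$, where $g_i=v^{i-1}/\Phi_{u_i}$. The last two entries are $v^{k-2}(1/\Phi_n-1/\Phi_{n-1})=v^{k-1}/\Phi$ and $v^{k-1}/((1-v)\Phi)$. Multiplying all entries by $1-v$ and using $v^k/\Phi\equiv C$, we find
\be\label{eVpsi}
V\psi(u,n-2,n-1)=\Lambda C\,[g_1,\dots,g_m,\ v^{k-1}/\Phi,\ 1].
\ee

For the solution in the lemma, replace $v^{k-1}/\Phi$ by $C/v$ and multiply all entries by $v\Phi_L$. This shows that $\nu V\psi$ is a nonzero multiple of
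\[
\sum_us_u\big[(v^{i}\Phi_L/\Phi_{u_i})_{i\le m},\ \Phi_L,\ v\Phi_L\big].
\]
By Lemma \ref{lsum}, with the bins $1,\dots,L$ read in reverse order, this sum is $\pm D$.

Next, differentiate \eqref{eVpsi} with respect to $\theta$ at the trivial solution, where brackets are taken modulo $v^k$. With $h_j$ the complete symmetric polynomials, we obtain
\[
e_k\,VH(u,n-2,n-1)=\det\big(h_{j-i+1}(s_1,\dots,s_{u_i})\big)_{i,j=1}^m=\sum_{z\le u}s_z ,
\]
where $1\le z_1<\dots<z_m$ and $z_i\le u_i$. The second equality is the flagged Jacobi--Trudi identity for a single column \cite{Wachs}. The last two entries of $\phi(u,n-2,n-1)$ are $v\Phi_L$ and $(1-v)\Phi_L$, so
\[
\phi VH=\frac{c}{e_k}\sum_zs_z\sum_{u\ge z}s_u\big[(v^{m-i+2}\Phi_{u_i-1})_{i\le m},\ v\Phi_L,\ \Phi_L\big].
\]
Apply Lemma \ref{lsum} to the inner sum, with every factor multiplied by $v$. The first $m$ entries become $v^{m-i+1}\Phi_{z_i-1}$, because the boundary term is absorbed by the entry $v\Phi_L$. Apply the lemma again to the outer sum, whose boundary term is absorbed by $\Phi_L$. The result is $\phi VH=cD/e_k$.

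Finally, suppose that $D=0$. Then $f+\ell\,\Phi_L\equiv0$ modulo $A$ for some polynomials, not both zero, with $\deg f\le k-3$ and $\deg\ell\le1$. Multiplying by $C\Phi/\Phi_L=C(1-v)^2(1-cv)$ gives
\[
C(1-v)^2(1-cv)f+\ell v^k=\tilde\ell A,\qquad \deg\tilde\ell\le1 .
\]
The coefficients of $v^{k+1}$ show that $\ell$ and $\tilde\ell$ have the same slope. Since $A(1)=1$, they also agree at $v=1$. So $\ell=\tilde\ell$, and
\[
C(1-v)^2(1-cv)f=(A-v^k)\,\ell .
\]
By \eqref{eside}, $\ell$ must vanish at both $1$ and $1/c$. Then $\ell=0$ and $f=0$, a contradiction. $\Box$

\begin{lemma}\label{lpole}
Let $a,c,t\notin\{0,1\}$ be distinct, with $e_k\ne0$. Suppose that exactly one nontrivial solution has $\theta=\Lambda=1$, and that it is regular and satisfies \eqref{eside}. Then $\det M=0$, while $\nu V(\operatorname{adj}M)VH\ne0$.
\end{lemma}

\noindent{\bf Proof of lemma.} By Lemma \ref{lbethe}, $M\psi=0$ and $\phi M=0$. By Lemma \ref{lmult}, the eigenvalue $1$ of $T$ has multiplicity at most two. The matrix $M$ fixes the constants and equals $I-T$ on the kernel of $\nu$, so $0$ is a simple eigenvalue of $M$. Hence $\operatorname{adj}M$ is a nonzero multiple of the rank one matrix $\psi\phi$, and Lemma \ref{lform} applies. $\Box$

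\section{Labeling and Counting Poles}\label{spoles}

To make ``very small'' precise, we work in the field $\mathbb K$ of Puiseux series in $\epsilon$ over $\mathbb C$. It is algebraically closed, of characteristic zero, and of the cardinality of the continuum, so it is isomorphic to $\mathbb C$ as a field. Lemma \ref{lpole} is an algebraic statement, and so it holds over $\mathbb K$.

We use the non-archimedean absolute value with $|\epsilon|<1$ that equals $1$ on nonzero constants. An element $b$ with $|b|\le1$ is {\it integral}, and its {\it reduction} $\bar b\in\mathbb C$ is its constant term. Put $K=k-1$, so that $1\le K\le N-1$. Fix a transcendental number $c\in(0,1)$, and let
\be\label{eregime}
a=-\epsilon^{K},\qquad t=\epsilon^{K-N}\tau,\qquad|\tau|=1 .
\ee
Then $\Phi/t$ has integral coefficients and reduces to $-v(1-v)^N(1-cv)$. The coefficients of $v$ and $v^k$ in this reduction are nonzero, so $|e_1|=|e_k|=|t|$.

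\begin{lemma}\label{llabel}
Assume \eqref{eregime}. A nontrivial solution with $\theta=\Lambda=1$ has $|Ct|=|\epsilon|^{-N}$. One root of $A$ has absolute value $1/|a|$, and the other $K$ roots satisfy $|1-v|=|\epsilon|$.
\end{lemma}

\noindent{\bf Proof of lemma.} We use $|C|=\prod|v_l|$ and $\prod(1-v_l)=A(1)=1$.

Suppose first that $|Ct|<1$. Then $F_C$ reduces to $v^k$. By its Newton polygon, it has $k$ roots with $|v|<1$, whose product has absolute value $|C|$, and its other roots have $|v|>1$. So $A$ takes the small roots. Write $A=v^k+\alpha$ and $\tilde A=1+\beta$, where $\alpha$ and $\beta$ reduce to zero. From
\[
-C\Phi=\alpha+v^k\beta+\alpha\beta,\qquad\deg\alpha<k,
\]
the largest coefficient of $\alpha$ or $\beta$ has absolute value $|Ct|$. Since $\beta(0)=0$, the coefficient of $v^k$ gives $|Ct|=|Ce_k|\le|Ct|^2$, which is impossible.

Thus $|Ct|\ge1$. The polynomial $F_C/(Ct)$ reduces to
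\[
v\Big((1-v)^N(1-cv)+\overline{(Ct)^{-1}}\,v^K\Big),
\]
and its constant and leading coefficients are $-1/t$ and $\pm ac$. So it has a root $v_0$ with $|v_0|=1/|t|$, a root $v_\infty$ with $|v_\infty|=1/|a|$, and $N+1$ roots with $|v|=1$. When $|Ct|>1$, one of the latter reduces to $1/c$. The other $N$, which we call {\it near roots}, then satisfy $|1-v|=|Ct|^{-1/N}$. There are four cases.
\begin{enumerate}
\item $A$ takes neither $v_0$ nor $v_\infty$. Then $|Ct|=|t|>1$. As $k\ge2$, $A$ takes a near root, so $|A(1)|<1$, which is impossible.
\item $A$ takes both. Then $|Ct|=1/|a|$. With $j\le k-2$ near roots, $|A(1)|=|a|^{j/N-1}>1$, which is impossible.
\item $A$ takes only $v_0$. Then $|Ct|=1$, and $A$ and $\tilde A$ have integral coefficients. Reduce $F_C=A\tilde A$ and divide by $v$. We obtain a nontrivial complex solution with $\theta=\Lambda=1$ for $K$ cautious workers on $N+1$ bins with profile $(1,\dots,1,c)$. By Lemma \ref{lbethe}, this irreducible Markov chain has a nonzero invariant row vector of sum zero, which is impossible.
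\item $A$ takes only $v_\infty$. Then $|Ct|=|t/a|=|\epsilon|^{-N}$. With $j$ near roots, $|A(1)|=|\epsilon|^{j-K}$, so $j=K$. $\Box$
\end{enumerate}

{\bf Coordinates for the remaining case.} Let $|Ct|=|\epsilon|^{-N}$, and define
\[
E(v)=(1-av)(1-cv)\Big(1-\frac1{tv}\Big),\qquad \delta^N=-\frac1{Ct\,E(1)},\qquad \delta=\epsilon\gamma,
\]
so that $|\gamma|=1$. The equation $F_C=0$ becomes
\be\label{eroots}
(1-v)^NE(v)=\delta^NE(1)\,v^K .
\ee
Let $X(w)=w+\cdots$ be the power series defined by
\be\label{eX}
X=w\left(\frac{(1-X)^KE(1)}{E(1-X)}\right)^{1/N}.
\ee
Its coefficients are integral and do not depend on $\delta$. The near roots are $1-X(\delta\zeta)$, where $\zeta^N=1$. Solving \eqref{eroots} for the factor $1-av$ and iterating shows that
\be\label{evinf}
av_\infty\in1+\epsilon\,\mathbb C[\gamma,\tau^{-1}][[\epsilon]].
\ee
A solution as in Lemma \ref{llabel} is therefore given by $\delta$ and a set $Z$ of $K$ distinct $N$th roots of unity. The conditions $\Lambda=1$ and $\theta=1$ read
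\be\label{esystem}
(1-v_\infty)\prod_{\zeta\in Z}X(\delta\zeta)=1,\qquad (-1)^{k}\,\delta^N\,t\,E(1)\,v_\infty\prod_{\zeta\in Z}\big(1-X(\delta\zeta)\big)=1 .
\ee
The left sides lie in $\mathbb C[\gamma,\tau,\tau^{-1}][[\epsilon]]$, and the equations reduce to
\be\label{ereduced}
\bar\gamma^K\prod_{\zeta\in Z}\zeta=1,\qquad(-1)^K(1-c)\,\bar\gamma^N\bar\tau=1 .
\ee

\begin{lemma}\label{lcount}
For each $t$ as in \eqref{eregime}, at most one nontrivial solution has $\theta=\Lambda=1$. Such a solution exists for at least $\binom{N-1}{K-1}=\binom{n-4}{k-2}$ values of $t$.
\end{lemma}

\noindent{\bf Proof of lemma.} Let $(\delta,Z)$ and $(\delta',Z')$ satisfy \eqref{esystem} with the same $t$. By \eqref{ereduced}, $\bar\gamma^N=\bar\gamma'^N$. Replacing $(\delta',Z')$ by $(\zeta\delta',\zeta^{-1}Z')$ does not change the solution, so we may assume that $\lambda=\delta'/\delta-1$ has $|\lambda|<1$. By \eqref{ereduced} again, $Z$ and $Z'$ then have the same product.

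Write $p_j(Z)=\sum_{\zeta\in Z}\zeta^j$. If $Z\neq Z'$, let $j\ge1$ be least with $p_j(Z)\ne p_j(Z')$; if $Z=Z'$, take $j=1$. Put $\mu=\delta^j(p_j(Z')-p_j(Z))$. We must show that $\lambda=\mu=0$. Suppose instead that $\rho=\max(|\lambda|,|\mu|)>0$. For any series $f=\sum f_iw^i$ with integral coefficients,
\[
\Big|\sum_{\zeta\in Z'}f(\delta'\zeta)-\sum_{\zeta\in Z}f(\delta\zeta)-f_j\mu\Big|\le|\epsilon|\rho .
\]
By \eqref{evinf}, the relative changes in $v_\infty$ and $1-v_\infty$ are also at most $|\epsilon|\rho$. Write $\log(X/w)=\sum\xi_iw^i$ and $\log(1-X)=\sum\upsilon_iw^i$. Dividing the two copies of \eqref{esystem} and taking logarithms, we obtain
\be\label{etwo}
|K\lambda+\xi_j\mu|<\rho,\qquad|N\lambda+\upsilon_j\mu|<\rho .
\ee
By \eqref{eX}, the determinant $K\upsilon_j-N\xi_j$ is the coefficient of $w^j$ in $\log(E(1-X)/E(1))$. This series reduces to $\log(1+\hat c\bar X)$, where $\hat c=c/(1-c)$. By Lagrange inversion, the determinant reduces to the coefficient of $x^{j-1}$ in
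\[
\frac{\hat c}{j}\,(1-x)^{jK/N}(1+\hat cx)^{-1-j/N}.
\]
That coefficient is a polynomial in $\hat c$ over $\mathbb Q$ with leading coefficient $\frac1j\binom{-1-j/N}{j-1}\neq0$. As $\hat c$ is transcendental, the determinant has absolute value $1$. Then \eqref{etwo} gives $\max(|\lambda|,|\mu|)<\rho$, a contradiction.

For existence, \eqref{ereduced} has $K$ solutions $(\bar\gamma,\bar\tau)$ for each $Z$, all with nonzero Jacobian. By Hensel's lemma, each lifts to a solution of \eqref{esystem} in $\mathbb C[[\epsilon]]$. This gives $K\binom NK$ triples $(Z,\delta,t)$. By uniqueness, $t$ determines $A$ and $C$, so it belongs to at most $N$ triples, one for each choice of $\delta$. There are therefore at least $\frac KN\binom NK=\binom{N-1}{K-1}$ values of $t$. $\Box$

\medskip
\noindent{\bf Example.} For $k=3$ and $n=7$, the three sets $\bar\gamma Z$ are $\{\pm i\}$, $\{e^{\pm i\pi/4}\}$ and $\{e^{\pm3i\pi/4}\}$. The last two give the same $\bar\tau$. Their sums differ, so their values of $\tau$ separate at order $\epsilon$.

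\begin{lemma}\label{lcheck}
Each solution in Lemma \ref{lcount} is regular and satisfies \eqref{eside}.
\end{lemma}

\noindent{\bf Proof of lemma.} The $n$ roots of $F_C$ described above are distinct, so $A$ and $\tilde A$ are coprime. From $\theta=-C/A(0)$ and $C=v_l^k/\Phi(v_l)$,
\[
\frac{C}{\theta}\frac{d\theta}{dC}=1-\sum_{l=1}^k\Big(k+\sum_{j=1}^n\frac{s_jv_l}{1-s_jv_l}\Big)^{-1}.
\]
At a near root, the inner sum contains the large term $Nv_l/(1-v_l)$. At $v_\infty$, it contains the large term $av_\infty/(1-av_\infty)$. All its other terms are integral. So the right side reduces to $1$, and the solution is regular.

Next, $|A(1/c)|=|v_\infty|>1$, so $A(1/c)\neq c^{-k}$. Finally,
\[
A'(1)=\sum_l\frac1{1-v_l}=\delta^{-1}p_{-1}(Z)-K\xi_1+O(\epsilon),\qquad\bar\xi_1=-\frac{K+\hat c}{N}.
\]
If $p_{-1}(Z)\ne0$, then $|A'(1)|>1$. Otherwise $A'(1)$ reduces to a transcendental number. In neither case is it $k$. $\Box$

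\section{The Length of the Formula for Blockages}\label{slength}

\noindent{\bf Proof of Theorem \ref{tlower}(a).} First let $s=1$. The values of $a$ and $c$ in \S\ref{spoles} are algebraically independent over $\mathbb Q$, so substituting them makes no nonzero polynomial in $a,c,t$ vanish identically in $t$. By Lemmas \ref{lpole}, \ref{lcount} and \ref{lcheck}, $R$ has at least $d$ distinct poles as a function of $t$. At each of them $e_1$ and $e_k$ are nonzero, so each is a pole of the coefficient \eqref{ecoef}.

Write $B=U/W$ in lowest terms, with $U,W\in\mathbb Q[a,c,t,q_n]$. By the restriction principle, $W_0=W|_{q_n=0}$ is not zero. The coefficient \eqref{ecoef} is a polynomial divided by $W_0^3$, so each of its poles is a root of $W_0$. Hence $\deg_tW\ge d$.

Now regard $s$ as a fifth variable, and again write $B=U/W$ in lowest terms. By the restriction principle, $\deg_tW\ge d$. Let $\Gamma(s,a,c,q_n)$ be the product of the resultant of $U$ and $W$ with respect to $t$ and the leading coefficient of $W$ in $t$. This is a nonzero polynomial. Wherever $\Gamma\neq0$, the function $t\mapsto B$ has reduced denominator of degree at least $d$. Only finitely many values of $s$ make $\Gamma$ vanish identically in the other variables, which proves the degree bound.

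Finally, define the degree of a rational function of $t$ as the larger of the degrees of its reduced numerator and denominator. It is subadditive under each of the four arithmetic operations, so it is at most the number of occurrences of $t$ in a formula. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{tlower}(b).} By Theorem \ref{tupper}(a), $\Gamma$ has degree $2^{O(n)}$. A nonzero polynomial cannot vanish on a grid whose sides have more points than its degree. So we can fix $s,a,c,q_n\in[1/3,2/3]$, with $O(n)$ bits each, at which $\Gamma\ne0$. Let $f(t)$ be the resulting function $B$. Its degree is at most $2^{n-1}$, and its reduced denominator has degree at least $d$.

We first bound $f$ on a small complex disc. At $t=1/2$, every entry of $P$ is at least $3^{-2n^2}$, by \eqref{eP} with $y'$ in $\{n+1,\dots,2n\}$. Hence $G=(I-P+\one\pi)^{-1}=\sum_{j\ge0}(P-\one\pi)^j$ has row-sum norm $2^{O(n^2)}$. For complex $t$ with $|t-1/2|\le1/4$, the entries of the transition matrix $P_t$ are analytic and at most $4$ in modulus. So there is a power of two, $\rho=2^{-O(n^2)}\le1/4$, such that $\|(P_t-P)G\|\le1/2$ for $|t-1/2|\le\rho$. On this disc, $\pi_t=\pi(I-(P_t-P)G)^{-1}$ is analytic with $1$-norm at most $2$. By \eqref{eB1}, $|f|\le2$ there.

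Put $Y=2^n$ and $t_j=1/2+j\rho Y^{-10}$ for $1\le j\le Y$. These numbers lie in $[1/3,2/3]$ and have $O(n^2)$ bits. By Cauchy's estimate, $f(t_j)=\sum_lf_lj^l$ with $|f_l|\le2Y^{-10l}$. Form the matrix with rows indexed by $j$ and with the $2d$ columns $j^i$ and $j^if(t_j)$, $0\le i<d$.

Its columns are independent. A relation would give polynomials $U_1,W_1$ of degree less than $d$, not both zero, such that $U_1+W_1f$ has $Y$ zeros. Since $Y>d+2^{n-1}$, this function would vanish identically, and $f$ would have a denominator of degree less than $d$. So some $2d\times2d$ minor $\Delta$ is nonzero.

Subtract multiples of the first $d$ columns from the column $j^if(t_j)$ to remove the powers of $j$ below $j^d$. Its entries are then at most $4Y^{d-10(d-i)}$ in modulus. Since $4d\le Y$,
\[
|\Delta|\le(2d)!\,4^d\,Y^{2d^2-5d(d+1)}\le Y^{-3d^2}.
\]
But $\Delta$ becomes a nonzero integer when multiplied by the denominators of the $2d$ values $f(t_j)$ that occur in it. One of those denominators is therefore at least $Y^{3d/2}\ge2^{nd}$. $\Box$

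\medskip
\noindent{\bf Proof of Corollary \ref{cdich}.} The first case is \eqref{eshort}. In the second, by the restriction principle and Theorem \ref{tlower}(a) with $s=1$, it suffices to find four bins in $S$ with exactly one neighboring pair. If $S$ contains every bin, take $2,4,n-1,n$. Otherwise choose $j,j+1\in S$ with $j-1\notin S$. At least three bins of $S$ lie outside $\{j,j+1,j+2\}$. None of them is a neighbor of $j$ or $j+1$, and some two of them are not neighbors of each other. $\Box$

\section{Conclusion}

Skufca's formula is short because of an enormous cancellation in Cramer's rule. A similar cancellation occurs when the uncertain bins are separated by sure ones. We have shown that it is lost when four suitably placed bins have their own probabilities. At a fixed density of workers, and for all but finitely many values of the common probability, the degree is then a constant fraction of the number of configurations. The exact value of $B$ can also be exponentially longer than the description of the warehouse, so no algorithm can always write it as a fraction in polynomial time. The limitation lies in the answer itself, and a change of method cannot remove it.

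These results concern exact answers only, and they do not prevent an efficient approximation of $B$. We have also not determined the least number of unequal bins that forces exponential degree. Our proof uses one bin to leave the solvable case, two to place the Bethe roots near a regular polygon, and a fourth to keep the poles apart. Whether a single bin is enough, as the computations of \cite{CLST} suggest for the slow bond, is left open.

\end{document}
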